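# The Convergence Rate of Nearly Greedy Bernoulli Random Forests: A $(2/3)^D$ Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bernoulli random forests (BRFs) use a single candidate feature with probability $p_1$ and a random splitting point with probability $p_2$. Their existing guarantee comes entirely from the random splits, and it disappears as $p_2\to0$. This paper asks how much of the convergence rate really survives. For Lipschitz regression in $D$ dimensions, with uniform design and Gaussian noise, write the optimally tuned worst-case risk as $n^{-\gamma}$. We prove that $\gamma$ equals $p_2+(2/3)^D$ up to factors polynomial in $D/p_1$. The exponent therefore has a positive but exponentially small floor. With one candidate feature and a fixed number of trees, its limit as $p_2\to0$ is exactly $(2/3)^{D-1}$ times the exponent of the purely random forest. The lower bound on the risk uses only additive functions, holds for any number of trees, and extends to the honest version of Breiman's forest. The worst-case sample complexity of that forest is thus at least doubly exponential in $D$.**

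***Index Terms*— Convergence rate, curse of dimensionality, end-cut preference, random forests, regression.**

## I. Introduction

Breiman's random forest [2] chooses its splits greedily, which makes it effective and hard to analyze. Purely random forests [3] are tractable but ignore the responses. The BRF of Wang *et al.* [1] interpolates between them with two coin flips.

The analysis in [1] shows that each level of a tree contracts the expected side of a cell by a factor $1-p_1p_2/(4D)$. Any rate derived from this bound degenerates as the forest becomes greedy. Yet small probabilities are the recommended setting, and the experiments in [1] are insensitive to how small they are. This raises a question: *what remains of the convergence rate when the second coin is almost switched off?*

The answer comes from a sample budget. Consider a cell with $N$ points and side $h$ in some feature. A Lipschitz signal in that feature is visible only while $Nh^2\gtrsim1$. Cutting one feature from length one down to this limit reduces $N$ to $N^{2/3}$. A regression function can lead the greedy rule through the features one after another, leaving $n^{(2/3)^{D-1}}$ points before the last feature has been refined. The greedy rule can waste no more than this, because on exhausted features it almost always removes thin slices. The random cuts, however rare, then decide the outcome.

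This paper makes three **contributions**.

1) We prove a polynomial rate over the whole Lipschitz class, with an exponent bounded below independently of $p_2$. No balance or impurity decrease condition is assumed (Theorem 1).
2) We show that this floor is exponentially small in $D$, with base $2/3$, for every node size and number of trees (Theorem 2).
3) We determine the floor exactly when there is one candidate feature per node (Theorem 3).

Section II reviews earlier work, and Section III defines the forest. Sections IV and V prove the upper and lower bounds on the risk. Section VI compares the resulting rates, and Section VII concludes.

## II. Related Work

### A. Upper Bounds for Random Forests

Denil *et al.* [4] and Wang *et al.* [1] prove consistency by forcing occasional cuts in every feature. Wager and Athey [5] obtain polynomial rates by also requiring balanced splits. Their bias exponent is proportional to the probability of a forced cut. Bettinger *et al.* [6] reach the optimal Lipschitz rate, up to logarithms, by constraining the shape of the cells. Moment recursions for purely random cells, which we also use, appear in Arlot and Genuer [7].

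For unconstrained greedy splits, polynomial rates are known under sufficient impurity decrease [8]–[10] or spectral assumptions [11]. Logarithmic rates are known for additive models [12].

### B. Limitations of Greedy Splitting

Tan *et al.* [13] prove a lower bound of order $n^{-2/(D+2)}$ for single trees on additive models. For Boolean features, greedy methods can need a sample that is exponential in the dimension [14]. Cattaneo *et al.* [15] prove slow convergence in the uniform norm. We know of no earlier result identifying an integrated-risk exponent that is exponentially small in $D$ on the Lipschitz class.

We build on two known phenomena. Greedy trees can be kept busy peeling off stripes [3], and they prefer end cuts on noise [10], [15]–[17]. We need the second fact along an entire data-dependent branch, with a polynomially small failure probability.

## III. Bernoulli Random Forests

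### A. Training Data Set Partitioning

Fix $D\ge2$ and $\sigma>0$. Let $X$ be uniform on $[0,1]^D$ and $Y=f(X)+\sigma\xi$, with $\xi$ an independent standard normal variable. The function $f$ belongs to
$$\mathcal F=\Big\{f:\ |f|\le1,\ \ |f(x)-f(x')|\le\sum_j|x_j-x_j'|\Big\}.$$
We observe $2n$ independent copies of $(X,Y)$. Each tree independently divides them at random into $n$ **structure points** and $n$ **estimation points**.

A box $A$ has volume $|A|$, side lengths $h_j(A)$, and *mass* $v(A)=n|A|$. It contains $N(A)$ structure points, with mean response $\bar Y(A)$. The mean of $f$ on $A$ is $f_A$.

### B. Tree Construction

The *score* of an axis-parallel cut of $A$ into $A'$ and $A''$ is
$$T=\sqrt{N(A')N(A'')/N(A)}\;|\bar Y(A')-\bar Y(A'')|,$$
with $T=0$ if a side has no structure point. Thus $T^2$ is the decrease in the sum of squares. Fix $m\in\{1,\dots,D\}$; the choice in [1] is $m\approx\sqrt D$. A node is split as follows.

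1) Draw a uniformly random set of candidate features, of size one with probability $p_1$ and of size $m$ otherwise.
2) For each candidate independently, propose a *random* threshold, uniform on the side of the cell, with probability $p_2$. Otherwise propose a *greedy* threshold, which maximizes $T$ on that feature.
3) Execute the proposal with the highest score. Ties are broken by any fixed rule.

A node is a leaf if it has at most $k$ estimation points or fewer than two structure points.

Two conventions deserve mention. We use the usual size-weighted criterion, as in [1, Eq. (17)]; the weights are absent from [1, Eq. (2)]. We also stop according to the size of the node itself, as in the proof of [1, Lemma 4]. The pseudocode in [1] instead ends a branch when a proposed child is small. That variant is not covered here.

### C. Prediction

A tree predicts the mean estimation response in the leaf, or zero if the leaf has no estimation point. The forest $\hat f$ averages $M$ trees. Unless stated otherwise, $M$ may depend on $n$ or be infinite.

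## IV. Proof of the Convergence Rate

We first bound the fluctuations of the scores. We then show that greedy cuts can use up only part of the sample. The two technical lemmas are proved in the appendices. Throughout, $n$ is large. The constants $c,C>0$ may depend on fixed parameters unless they are called absolute.

### A. Preliminaries

*Definition 1:* Let
$$\mathcal R_n=\inf_{k\ge1}\ \sup_{f\in\mathcal F}\ \mathbb E\big(\hat f(X)-f(X)\big)^2.$$
We write $\gamma\ge a$ if $\mathcal R_n\le n^{-a+o(1)}$, and $\gamma\le a$ if $\mathcal R_n\ge n^{-a-o(1)}$.

For real $d\ge2$, put
$$\beta=(2/3)^{D-1},\qquad \lambda_d=2-2\sqrt{1-1/d},\qquad \Gamma_d=\frac{\lambda_d}{1+\lambda_d}.$$
Then $1/d\le\lambda_d<2/d$, and $\lambda=\lambda_d$ solves
$$(d-1)\frac{\lambda}{2-\lambda}=\frac{2-\lambda}{4-\lambda}.\tag{1}$$

For the structure points, define
$$\mu(A)=N(A)-v(A),\qquad \nu(A)=\sum_{X_i\in A}Y_i-v(A)f_A,\qquad e(A)=|\mu(A)|+|\nu(A)|.$$
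Let $Z(A)=\sup_{A'\subset A}e(A')/\sqrt{v(A)}$, where the supremum is over boxes.

*Lemma 1:* For every $\sigma\ge0$ there is $K=K(D,\sigma)$ such that the following holds with probability at least $1-n^{-2}$. Every sequence of boxes $A_0\supset A_1\supset\cdots$ with $|A_{t+1}|\le|A_t|/2$ and $v(A_t)\ge\log^2n$ satisfies
$$\sum_tZ(A_t)^2\le K\log n.$$

Let $\mathcal E_0$ be this event for the structure points with noiseless responses $f(X_i)$. Let $\mathcal E$ be its intersection with the event for the actual responses. Let $\mathcal E'$ be the analogue of $\mathcal E_0$ for the estimation points.

On these events, a box of mass $v\ge\log^2n$ contains $(1+o(1))v$ points of each kind, and $e\le C\sqrt{v\log n}$. A smaller box can be enlarged to mass $\log^2n$. It therefore contains at most $2\log^2n$ points of each kind, and $e\le C\log^{3/2}n$.

Define the population score $T^\circ=\sqrt{v(A')v(A'')/v(A)}\,|f_{A'}-f_{A''}|$. Since $|\bar Y(A)-f_A|\le e(A)/N(A)$, on $\mathcal E$ we have
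$$T\le2T^\circ+\frac{2e(A')}{\sqrt{v(A')}}+\frac{2e(A'')}{\sqrt{v(A'')}}\tag{2}$$
whenever both masses are at least $\log^2n$. The same estimates give, for all cuts,
$$T^\circ/2-\log^2n\le T\le2T^\circ+\log^2n.\tag{3}$$
Indeed, if one mass is below $\log^2n$, then $T^\circ\le2\log n$ and $T\le C\log^{3/2}n$.

*Definition 2:* Feature $j$ is *quiet* in $A$ if $v(A)h_j(A)^2\le1$, and *loud* otherwise. Given $\varepsilon>0$, an executed cut is *wasteful* if it is greedy, its feature is quiet, and each child has at least a fraction $\varepsilon$ of the volume.

A quiet feature stays quiet in all descendants. Every cut on it has $T^\circ\le1$, because $|f_{A'}-f_{A''}|\le h_j(A)$.

*Lemma 2:* Fix $\kappa,\varepsilon,\eta\in(0,1)$ and $C_H>0$, and let $H=\lceil C_H\log n\rceil$. Uniformly in $f\in\mathcal F$, $x$ and $j$, the following holds with probability $1-O(n^{-2})$. Among the first $H$ cuts on the path of $x$, at most $\eta\log n$ are wasteful cuts on feature $j$ of cells with mass at least $n^\kappa$.

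### B. Proof of the Rate Theorem

*Theorem 1:* Let $p_1,p_2>0$. Put $\bar m=p_1+(1-p_1)m$ and $d=1+(D-1)\bar m/p_1$. Then
$$\gamma\ge\max\Big\{\beta\,\Gamma_d,\ \frac{p_1p_2}{4D}\Big\}.$$
If $p_2=1$, the factor $\beta$ can be replaced by one.

*Proof:* By Jensen's inequality it suffices to treat one tree. Take $k=\lceil n^a\rceil$ with $0<a<1$. On $\mathcal E\cap\mathcal E'$, split nodes have mass at least $k/2$, and leaves have mass at most $2k$.

Each step executes a random cut in the middle third of a side with conditional probability at least $p_1p_2/3$. By Chernoff's bound, for large $C_H$ the leaf $A(X)$ containing $X$ has depth at most $H$ with probability $1-O(n^{-2})$.

There are at most $1+4Hn/k$ leaves of depth at most $H$. Each contributes at most $C\log^2n/n$ to the risk through noise or emptiness. Hence the risk is at most
$$D\sum_j\mathbb E\,h_j(A(X))^2+\frac{C\log^3n}{k}.\tag{4}$$
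We bound the term $j=1$; the others are treated identically.

Condition on the data. At each cut, $X$ enters a child with probability equal to its volume fraction. Let $\rho$ be the fraction of the child entered. Call a greedy step on a feature $j\ne1$

- *paid* if $j$ is still loud in the child entered;
- *exceptional* if it is wasteful, or if $j$ changes from loud to quiet.

*The budget.* Let $g_j$ be the sum of $\log(1/\rho)$ over the paid steps on feature $j$, and let $G=\sum_jg_j$. List the features that have paid steps as $j_1,j_2,\dots$, in the order of their last paid step. Put $R_i=\log n-g_{j_1}-\dots-g_{j_i}$.

Feature $j_i$ is loud after its last paid step, so $R_i\ge2g_{j_i}=2(R_{i-1}-R_i)$. Thus $R_i\ge\frac23R_{i-1}$, and
$$G\le(1-\beta)\log n.\tag{5}$$

*The potential.* Let $\lambda=\lambda_d$. Along the path, define
$$\Phi=h_1(A)^2\,|A|^{-\lambda}\,e^{-\lambda G}\,\varepsilon^{E},$$
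where $A$ is the current cell, $G$ counts the paid steps so far, and $E$ is the number of exceptional steps so far. Given a cut with fractions $u$ and $1-u$, the mean factor by which $\Phi$ changes is as follows.

| Executed cut | Mean factor |
|---|---|
| On feature 1 | $u^{3-\lambda}+(1-u)^{3-\lambda}\le1$ |
| Greedy, on a loud $j\ne1$ | at most $1+2\varepsilon$ |
| Wasteful, on $j\ne1$ | at most $2\varepsilon$ |
| Other greedy, on a quiet $j\ne1$ | at most $1+\varepsilon^{1-\lambda}$ |
| Random, on $j\ne1$ | $u^{1-\lambda}+(1-u)^{1-\lambda}\ge1$ |

Bound the excess over one in the last row by its sum over all random proposals on features $j\ne1$, executed or not. Their expected number is $p_2\bar m(D-1)/D$, and each has mean excess $\lambda/(2-\lambda)$.

With probability $p_1p_2/D$, the first coin selects feature 1 alone and its threshold is random. The mean factor is then $2/(4-\lambda)$. Overall, the conditional mean factor is at most
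$$1+2\varepsilon^{1-\lambda}+\frac{p_2}{D}\Big[\bar m(D-1)\frac{\lambda}{2-\lambda}-p_1\frac{2-\lambda}{4-\lambda}\Big].$$
The bracket vanishes by (1). Stopping at the leaf or at step $H$ gives $\mathbb E\Phi\le(1+2\varepsilon^{1-\lambda})^H$.

By Lemma 2 with $\kappa=a/2$, we have $E\le D+D\eta\log n$ with probability $1-O(n^{-2})$. Together with (5), this shows that with probability $1-O(n^{-2})$,
$$\Phi\ge h_1(A(X))^2\Big(\frac{n^\beta}{2k}\Big)^\lambda\varepsilon^{D+D\eta\log n}.$$
Taking first $\varepsilon$ and then $\eta$ arbitrarily small yields
$$\mathbb E\,h_1(A(X))^2\le n^{o(1)}(k/n^\beta)^\lambda+O(n^{-2}).$$
With $a=\beta\Gamma_d$, (4) gives $\gamma\ge\beta\Gamma_d$. If $p_2=1$, then $G=0$, so $\beta$ can be replaced by one.

For the other bound, use $\Phi=h_1(A)^2|A|^{-\lambda}$ with $\lambda=p_1p_2/(3D)$. Every cut has mean factor at most $2^\lambda\le1+\lambda$. With probability $3\lambda$, the cut is a uniform one on feature 1, whose mean factor is at most $2/3$. So $\Phi$ is a supermartingale, and $\mathbb E\,h_1(A(X))^2\le(2k/n)^\lambda+O(n^{-2})$. Then (4) gives $\gamma\ge\lambda/(1+\lambda)\ge p_1p_2/(4D)$. □

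## V. Matching Lower Bounds

### A. Exhausting the Features One at a Time

Let $\varphi_\delta(t)=\operatorname{dist}(t,2\delta\mathbb Z)$, a sawtooth with slopes $\pm1$. Put $\delta=(\log n)^{-2}$ and consider
$$f(x)=\tfrac12+\sum_{j=1}^D\varphi_{\delta_j}(x_j),\qquad \delta_1\le\delta_2=\dots=\delta_D=\delta.\tag{6}$$
Then $f\in\mathcal F$. In a box $A$, put $w_j=\min(h_j,\delta_j)$, and call $s_j=v(A)w_j^3/h_j$ the *strength* of feature $j$.

At least half of the first side of $A$ is covered by linear pieces of length at least $w_1/4$. By additivity,
$$\operatorname{Var}(f(X)\mid X\in A)\ge cw_1^2.\tag{7}$$

*Lemma 3:* The largest population score on feature $j$ lies between $\sqrt{s_j}/64$ and $\sqrt{2s_j}$. On $\mathcal E$, if $s_j\ge\log^5n$, the shorter piece of the greedy cut on $j$ has length between $cw_j$ and $Cw_j$, with absolute constants.

*Proof:* Drop the index $j$ and identify the side with $[0,h]$. Let $P(t)$ be the integral over $[0,t]$ of the sawtooth minus its mean on the side. Put $t'=\min(t,h-t)$. The cut at $t$ has
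$$T^\circ(t)=\sqrt{v(A)}\,|P(t)|/\sqrt{t(h-t)}.$$

The integrand is bounded by $w$, and periodicity gives $|P|\le\delta_j^2$. Hence $|P(t)|\le w\min(t',w)$, and
$$T^\circ(t)\le\sqrt{2s}\,\min\big(\sqrt{t'/w},\sqrt{w/t'}\big).\tag{8}$$

On some subinterval of $[0,w]$ of length $w/2$, $P$ is a quadratic with $|P''|=1$. So $|P(t)|\ge w^2/64$ for some $t\le w$, and there $T^\circ(t)\ge\sqrt s/64$. If $s\ge\log^5n$, then (3) forces the greedy cut to have $T^\circ\ge\sqrt s/300$. Now apply (8). □

Thus a greedy cut peels a few teeth from a long side, and it divides a side of length $O(\delta_j)$ in bounded proportions.

For $r\in\{1,m\}$ with $r\le D-1$, let $\pi_r$ be the probability that the candidate set equals a given set of $r$ features. Put
$$\beta_r=\frac2{r+2}\Big(\frac23\Big)^{D-1-r}.$$
In particular, $\beta_1=\beta$ and $\pi_1\ge p_1/D$.

*Lemma 4:* Suppose $p_2\le1/2$, $\pi_r>0$ and $n^{\beta_r}\delta_1^3\ge1$. Fix a small $\varepsilon>0$, and grow the tree for (6) without the stopping rule on estimation points. Let $A^*$ be the first cell on the path of $X$ with mass at most $n^{\beta_r+\varepsilon}$. Given any structure sample in $\mathcal E$,
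$$\mathbb P\big(h_1(A^*)\ge\tfrac12\big)\ge n^{-C_0mp_2/\pi_r-o(1)},$$
where $C_0$ is absolute.

*Proof:* Divide the path into stages. The first stage handles features $2,\dots,r+1$, and each later stage handles one of the features $r+2,\dots,D$. A stage ends when all its features have strength below $\log^6n$.

Modify the law of the path as follows.

- Every proposal is greedy.
- At the first cut on a feature during its own stage, the path enters the shorter piece. We say that the feature is *opened*.
- At other cuts on unopened features, including feature 1, the path enters the longer piece.
- At cuts on opened features, the child is chosen in proportion to its volume, as usual.

Stop at $A^*$ or after $H_1=\lceil C_1\pi_r^{-1}\log n\rceil$ steps. Before $A^*$, a side of length at least $1/2$ has strength at least $n^\varepsilon$. By Lemma 3 and induction, each unopened side loses at most $C\delta H_1=o(1)$ in total, so it stays above $1/2$. Opened sides have length at most $C\delta$.

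Suppose a stage with $b$ features ends before $A^*$, having reduced the mass from $v$ to $v'$. Its features must then be opened, with $h_j\le\delta$ and $v'h_j^2<\log^6n$. Therefore $v'\le v\,(2\log^3n/\sqrt{v'})^b$, that is,
$$v'\le v^{2/(b+2)}(\log n)^{O(1)}.$$
After all stages the mass would be at most $n^{\beta_r+o(1)}$. So some stage is in progress at every step before $A^*$.

Call a step *useful* if its candidate set is a prescribed one. In the first stage, this is the set of that stage's features. Later it is the current feature together with $r-1$ fixed features of the first stage. Each step is useful with conditional probability $\pi_r$.

At a useful step some candidate has strength at least $\log^6n$. By (3) and Lemma 3, the winning feature has strength at least $\log^5n$. The step therefore either opens a feature or multiplies the volume by at most $1-c$, with $c$ absolute. At most $D+C\log n$ useful steps can precede $A^*$. For a large absolute $C_1$, the modified path thus reaches $A^*$ with probability at least $1/2$.

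Finally, the likelihood ratio of the true law to the modified law is at least
$$(1-p_2)^{mH_1}(1-C\delta)^{H_1}(c\delta)^D\ge n^{-2C_1mp_2/\pi_r-o(1)}.\qquad\square$$

### B. Any Number of Trees

*Theorem 2:* Let $0\le p_2\le1/2$, and let $r\in\{1,m\}$ satisfy $r\le D-1$ and $\pi_r>0$. For any number of trees,
$$\gamma\le4\beta_r+C_0mp_2/\pi_r.$$
This holds even if $\mathcal F$ is restricted to additive functions.

*Proof:* Take (6) with $\delta_1=\delta$, and any $k$. Let $\Pi$ be the orthogonal projection in $L^2([0,1]^D)$ onto the span of the indicators of the leaves that contain estimation points.

The stopping rule sees only counts. Given the tree and the leaf of each estimation point, those points are therefore uniform in their leaves. Hence $\mathbb E\hat f=\mathbb E\,\Pi f$. Since $\|f\|\le1$,
$$\mathbb E\|\hat f-f\|^2\ge\langle f-\mathbb E\,\Pi f,\ f\rangle^2=\big(\mathbb E\|f-\Pi f\|^2\big)^2.\tag{9}$$

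The possible cells $A^*$ of one tree are disjoint. Consider one with $h_1\ge1/2$. On $\mathcal E'$ it contains at most $N_0=2n^{\beta_r+\varepsilon}$ estimation points. We claim that the mean of $(f-\Pi f)^2$ on it is at least $cN_0^{-2}$.

If $A^*$ lies inside a leaf, this follows from (7). Otherwise $A^*$ is a union of leaves. The nonempty leaves with $h_1\le1/(4N_0)$ cover at most half of it. On the other nonempty leaves (7) applies, and on the empty ones $f-\Pi f\ge1/2$. This proves the claim.

Lemma 4 now gives $\mathbb E\|f-\Pi f\|^2\ge n^{-2\beta_r-2\varepsilon-C_0mp_2/\pi_r-o(1)}$. Insert this in (9), double $C_0$, and let $\varepsilon\to0$. □

### C. The Exact Limit

*Theorem 3:* Let $p_1=1$, and let $M$ be fixed and finite. For $p_2=1$, $\gamma=\Gamma_D$. For $0<p_2\le1/2$,
$$(2/3)^{D-1}\Gamma_D\ \le\ \gamma\ \le\ (2/3)^{D-1}\Gamma_D+C_0Dp_2.$$

*Proof:* The lower bounds on $\gamma$ are Theorem 1 with $d=D$. For the upper bounds we may take $m=1$. The trees are independent and identically distributed given the data, so the forest's risk is at least $1/M$ times that of one tree.

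First let $p_2\le1/2$. Write $\lambda=\lambda_D$ and $k^*=n^{\beta\Gamma_D}$. If $k<k^*$, take $f\equiv1$. On $\mathcal E\cap\mathcal E'$ every leaf has at most $k^*$ estimation points, so the risk is at least $c/k^*$.

If $k\ge k^*$, take (6) with $\delta_1=(k^*)^{-1/4}n^{-3\varepsilon}$, and apply Lemma 4 with $r=1$. We continue the path from a cell $A^*$ with $h_1\ge1/2$.

At the random steps, the pairs $(j,\rho)$ of feature and retained fraction are independent. The feature is uniform, and $\rho$ has density $2\rho$. We may sample this sequence in advance. Put $a=\log(1/\rho)$ and $a'=a\,\mathbf 1\{j=1\}$.

By (1), $\mathbb E\,e^{\lambda a-2a'}=1$. Under the law $\tilde{\mathbb P}$ tilted by this weight,
$$\tilde{\mathbb E}a'=\frac{2}{D(4-\lambda)^2},\qquad \tilde{\mathbb E}(a-a')=\frac{2(D-1)}{D(2-\lambda)^2}=\frac{2}{D\lambda(4-\lambda)}.$$
Hence $\tilde{\mathbb E}a'=(\lambda/4)\tilde{\mathbb E}a$.

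Put $R=\log(n^{\beta+2\varepsilon}/k^*)$, so that $\lambda R=\log k^*+2\lambda\varepsilon\log n$. Over the first $\lceil R/\tilde{\mathbb E}a\rceil$ random steps, consider the event
$$\Big|\sum a-R\Big|\le\frac\varepsilon2\log n,\qquad\Big|\sum a'-\frac{\lambda R}4\Big|\le\frac\varepsilon2\log n.$$
Its tilted probability tends to one, so its true probability is at least $c(k^*)^{-1/2}n^{-4\varepsilon}$. On this event, these steps bring the mass below $k^*/2$ and multiply $h_1$ by at least $n^{2\varepsilon}\delta_1$. Independently, with probability at least $1/2$, they all occur within $C\log n$ steps.

While the mass exceeds $k^*/2$ and $h_1\ge n^\varepsilon\delta_1$, feature 1 has strength at least
$$k^*\delta_1^3/2=(k^*)^{1/4}n^{-9\varepsilon}/2.$$
For small $\varepsilon$, Lemma 3 applies. Each greedy cut on feature 1 then removes at most $C\delta_1$ from the path's cell, with conditional probability $1-O(n^{-\varepsilon})$. The total removed is $O(\delta_1\log n)$. So with conditional probability $1-o(1)$, we still have $h_1\ge n^\varepsilon\delta_1$ in the first cell of mass at most $k^*/2$.

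On $\mathcal E'$ the leaf of $X$ contains that cell. By (7) and Lemma 4, the risk is at least
$$c\,\delta_1^2\,(k^*)^{-1/2}n^{-4\varepsilon-C_0Dp_2-o(1)}=(k^*)^{-1}n^{-10\varepsilon-C_0Dp_2-o(1)}.$$
Let $\varepsilon\to0$. For $p_2=1$, run the same argument from the root, with $\beta$ replaced by one and without Lemma 4. □

## VI. Further Comparison

For $p_1>0$ and $0<p_2\le1/2$, Theorems 1 and 2 give, with absolute constants and for any number of trees,
$$c\,\frac{p_1}{mD}\Big(p_2+(2/3)^D\Big)\ \le\ \gamma\ \le\ C\,\frac{mD}{p_1}\Big(p_2+(2/3)^D\Big).$$
Up to polynomial factors, the contraction bound of [1] therefore describes the worst case correctly while $p_2$ exceeds $(2/3)^D$. Below that value it becomes arbitrarily pessimistic.

Theorem 3 compares BRF with the purely random forest. At the level of worst-case exponents, a nearly greedy single-candidate BRF with $n$ points performs like a purely random forest with $n^{(2/3)^{D-1}}$ points. For $D=2$, the two exponents are about $0.246$ and $0.369$.

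The choice $p_1=p_2=0$ is Breiman's forest with sample splitting in place of the bootstrap. For $m<D$, Theorem 2 gives
$$\gamma\le\frac8{m+2}\Big(\frac23\Big)^{D-1-m}.$$
For $D=50$ and $m=7$, this is below $4\times10^{-8}$. By comparison, the exponent $2/(D+2)$ in the single-tree lower bound of [13] is $1/26$, and the minimax exponent for additive Lipschitz functions is $2/3$ [18]. With $m\approx\sqrt D$, a small worst-case risk $\alpha$ requires at least $(1/\alpha)^{(3/2)^{D-O(\sqrt D)}}$ observations. Fixed positive coin probabilities reduce this to $(1/\alpha)^{O(D)}$.

## VII. Conclusion

As the probability of a random splitting point tends to zero, the worst-case exponent of BRF stays positive, with exponential order $(2/3)^D$. Keeping the coin probabilities fixed raises it to order at least $1/D$. The coins, introduced to make a proof possible, thus improve the worst-case exponent exponentially.

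The results are asymptotic for fixed $D$, and the least favorable function depends on $n$, as is usual for worst-case bounds. The exact limit is established only for one candidate feature and a fixed number of trees. Otherwise a factor polynomial in $D/p_1$ remains. In particular, the joint limit $p_1=p_2\to0$ is not determined here.

## Appendix A: Proof of Lemma 1

We use the maximal inequality for VC classes [19, Ths. 2.6.7 and 2.14.1]. For independent copies $(X_i,\zeta_i)$ of $(X,\zeta)$ and any box $Q$,
$$\mathbb E\sup_{\text{boxes }A\subset Q}\Big|\sum_{i\le n}\big(\zeta_i\mathbf 1_A(X_i)-\mathbb E\,\zeta\mathbf 1_A(X)\big)\Big|\le C_D\big(n\,\mathbb E\,\zeta^2\mathbf 1_Q(X)\big)^{1/2}.$$
It gives $\mathbb EZ(Q)\le C$.

For a point $x$ and a vector $r$ of nonnegative integers, define the *frame*
$$Q_r(x)=[0,1]^D\cap\prod_j[x_j-2^{-r_j},x_j+2^{-r_j}].$$
The frame of a box $A\ni x$ is the one with $r_j=\lfloor\log_2(1/h_j(A))\rfloor$. It contains $A$, and its sides are at most four times those of $A$.

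Let $t_*=\lfloor\log_2(n/\log^2n)\rfloor$. A *chain* $Q_0\supset\dots\supset Q_{t_*}$ starts from $r=0$ and increases one coordinate of $r$ by one at each step. Thus $2^{-t}\le|Q_t|\le2^{D-t}$.

Fix a chain and integers $a_t\ge0$ with $\sum a_t^2\le4(t_*+1)$. Put
$$G=\sum_ta_tZ(Q_t),\qquad w=\sum_ta_t\sqrt{2^t/n}\;\mathbf 1_{Q_t}.$$
Then $\mathbb EG\le C\log n$, $\sup w=o(1)$, and
$$n\int w^2\le2^D\sum_{s,t}a_sa_t2^{-|s-t|/2}\le C\log n.$$

Replacing an observation $(x',y')$ by $(x'',y'')$ changes $G$ by at most $(1+|y'|)w(x')+(1+|y''|)w(x'')$. Symmetrizing each difference of the Doob martingale gives
$$\mathbb Ee^{G-\mathbb EG}\le\big(\mathbb E\cosh[2(1+|Y|)w(X)]\big)^n\le\exp\Big(Cn\int w^2\Big)\le n^C.$$
There are $n^{O(1)}$ choices of a center $x$ on the grid of mesh $1/n$, a chain, and weights. So with probability at least $1-n^{-2}$, all of them satisfy $G\le C\log n$.

Let $z=(\sum_tZ(Q_t)^2)^{1/2}$. The weights $a_t=\lceil\sqrt{t_*+1}\,Z(Q_t)/z\rceil$ are allowed, and they give $z^2\le C\log n$.

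Now take a sequence as in the lemma. Its smallest box contains a grid point $x$. The frames of its boxes around $x$ lie on one chain, and each frame is used at most $D+1$ times. Since $Z(A)\le2^DZ(Q)$ when $Q$ is the frame of $A$, the lemma follows. □

## Appendix B: Proof of Lemma 2

A balanced cut on a quiet feature can win only if the centered partial sums are unusually flat near the ends of the side. Such locations exist, as slow points of Brownian motion do [20]. However, an end of a side was either placed at random or placed at a local extremum of the partial sums. We show that neither kind of point is likely to be flat.

Let $A_0\supset A_1\supset\cdots$ be the path of $x$, where step $t$ cuts $A_t$. Assume that $\mathcal E$ holds and that more than $\eta\log n$ steps are of the kind counted in the lemma. "Side" refers to direction $j$, and "cross-section" to the other directions.

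*Step 1: Close pairs of wasteful cuts.* Group these steps into consecutive disjoint pairs $t<t'$. Discard a pair if $t'-t>L$, or $|A_{t'}|<\theta|A_t|$, or $Z(A_{t'})>B_0$. Any $\lceil1/\varepsilon\rceil$ wasteful cuts at least halve the volume. By Lemma 1, the number discarded is at most
$$\frac HL+\frac{\log n}{\log(1/\theta)}+\frac{\lceil1/\varepsilon\rceil K\log n}{B_0^2}.$$
Choose the constants $L,\theta,B_0$ so that at least $(\eta/4)\log n$ pairs remain. For every fixed $J$, some $J$ consecutive remaining pairs then span a total volume ratio of at most $e^{5J/\eta}$.

The cut at $t'$ is greedy and balanced. By (2), every cut of $A_{t'}$ on feature $j$ has score at most
$$B=2+4B_0/\sqrt\varepsilon.\tag{B.1}$$

*Step 2: A threshold for each pair.* We will choose constants $0<b_0<\dots<b_L=\kappa/2$ with $b_i\le b_{i+1}/4$. Put $S_i=\lfloor b_i\log_2n\rfloor$.

Fix a pair. Let $Q$ be the frame of $A_t$ around $x$, and let $\ell=h_j(Q)$. After a reflection, step $t$ moves the lower end of the side, by at least $\varepsilon\ell/4$.

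Fewer than $L$ steps lie strictly between $t$ and $t'$. So for some $i<L$, none of them moves the lower end by an amount in $[\ell2^{-S_{i+1}},\ell2^{-S_i})$. Let $s\in[t,t')$ be the last step that moves it by at least $\ell2^{-S_i}$, and let $z$ be its threshold.

Rescale the side of $Q$ to $[0,2^{S_{i+1}}]$. Then $z$ is at distance at least $2^{S_{i+1}-S_i}$ from both ends of $A_s$, and the lower end of $A_{t'}$ lies in $[z,z+L]$. Put
$$u=\lceil z\rceil,\qquad S=S_{i+1}-2S_i,\qquad l_0=\lceil2\log_2\log n\rceil,\qquad V_l=\big(v(Q)2^{l-S_{i+1}}\big)^{1/2}.$$
Note that $V_0^2\ge n^{\kappa/2}$. Call $[u-2^S,u+2^S]$ the *window* of the pair.

In the original coordinates, $z$ is at distance at least $\min(\varepsilon,\theta)h_j(A_t)$ from both ends of $A_t$. The thresholds of earlier pairs lie outside the interior of that side. Windows have length $o(\ell)$, and the $J$ pairs of Step 1 have comparable values of $\ell$. Their windows are therefore disjoint.

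*Step 3: Discretization.* Let $\theta'=4^{-D}\theta/2$, and let $\omega$ be the reciprocal of a large integer. Below, $C$ does not depend on $\omega$ or on the $b_i$. Place a grid of relative mesh $\omega$ on the cross-section of $Q$.

Let $A\in\{A_s,A_{t'}\}$ have cross-section $F$. The largest grid box $F^-\subset F$ occupies at least a fraction $\theta'$ of the cross-section of $Q$. Let $c_A\in[-2,2]$ be the multiple of $\omega$ nearest to $\bar Y(A)$. For an interval $I$ in the side of $A$, define
$$\Delta_A(I)=\sum_{X_i\in I\times F}\big(Y_i-\bar Y(A)\big),\qquad U_A(I)=(\nu-c_A\mu)(I\times F^-).$$
We claim that for all such $I\subset[u-2^l,u+2^l]$, $0\le l\le S$,
$$|\Delta_A(I)-U_A(I)|\le a_lV_l,\qquad\text{where }\sum_la_l^2\le C\omega\log n.\tag{B.2}$$

Writing $\bar Y=\bar Y(A)$, the difference equals
$$(\nu-\bar Y\mu)\big(I\times(F\setminus F^-)\big)+(c_A-\bar Y)\mu(I\times F^-)+v(I\times F)(f_{I\times F}-\bar Y).$$

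The set $F\setminus F^-$ is a disjoint union of at most $2D$ boxes, each inside a grid layer $\Lambda$ of relative width $\omega$. The boxes $[u-2^l,u+2^l]\times\Lambda$ are nested and have mass $2\omega V_l^2$. Lemma 1 therefore bounds the first term as required. It bounds the second term in the same way, since $|c_A-\bar Y|\le\omega$.

Quietness gives $|f_{I\times F}-\bar Y|\le C\sqrt{\log n/v(Q)}$. So the third term is at most $C\sqrt{\log n}\,2^{-S_i}V_l$, which is negligible. This proves (B.2).

*Step 4: Two properties of $u$.* For $l_0<l\le S$, let $I_l=(u+2^{l-1},u+2^l]$. Apply (B.1) to the cuts at the two ends of $I_l$. Each has at most $4V_l^2$ points below it, so $|\Delta_{A_{t'}}(I_l)|\le4BV_l$. Put $G_l=U_{A_{t'}}(I_l)/V_l$. By (B.2), $|G_l|\le4B+1$ for all but $C\omega\log n$ indices. In particular:

**(F)** At most $C\omega\log n$ indices $l\in(l_0,S]$ have $G_l<-(4B+1)$.

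Suppose now that step $s$ is greedy. Let $\Delta(y)$ be the centered sum of $A_s$ below $y$. Put $q(y)=\sqrt{N'N''/N}$, where $N'$ and $N''$ count the points of $A_s$ on the two sides of $y$. The score is $T(y)=|\Delta(y)|/q(y)$.

Changing the sign of all responses if necessary, assume $\Delta(z)\ge0$. Property (F) holds for either sign. Optimality of $z$ gives
$$\Delta(y)-\Delta(z)\le T(z)\big(q(y)-q(z)\big).$$
By (2), $T(z)\le C\sqrt{\log n}$. The derivative of $q$ in $N'$ is at most $\min(N',N'')^{-1/2}$ in absolute value. Hence $|q(y)-q(z)|\le C2^{-S_i/2}V_l$ when $|y-u|\le2^l\le2^S$. Also $|\Delta(u)-\Delta(z)|\le C\sqrt{\log n}\,2^{-l/2}V_l$.

After division by $V_l$, the squares of both errors sum to $o(1)$ over $l_0<l\le S$. Let $W$ be the process with $W(u)=0$ and increments $U_{A_s}$. Combining these bounds with (B.2) and rounding up gives:

**(P)** There are integers $n_l\ge0$ with $\sum n_l^2\le C\sqrt\omega\log n$ such that $W(y)\le\omega^{1/4}(1+n_l)V_l$ for all $l\in(l_0,S]$ and all integers $y$ with $|y-u|\le2^l$.

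*Step 5: Probability of these properties.* The *label* of a pair records $Q$, $i$, $s$, the reflection, the sign, the two grid boxes, the two numbers $c_A$, and whether step $s$ is greedy. There are $(\log n)^{O(1)}$ labels. For a fixed label and a fixed $u$, (F) and (P) depend only on the data in the window.

Fix a label and condition on structure covariates in $\mathcal E_0$. Only the Gaussian noise remains random.

The $G_l$ are then independent normal variables with variances at least $\sigma^2\theta'/4$. By $\mathcal E_0$, their squared means sum to at most $C\log n$. So at least $S/2$ of the means are bounded by $C/\sqrt{b_{i+1}}$. Each corresponding $G_l$ falls below $-(4B+1)$ with probability bounded away from zero. For small $\omega$, Chernoff's bound gives
$$\mathbb P(\mathrm F)\le n^{-c_i},\tag{B.3}$$
where $c_i>0$ depends on $b_{i+1}$ but not on $b_i$ or $\omega$. We now choose $b_i\le\min(b_{i+1}/4,\ c_i/8)$, successively for $i=L-1,\dots,0$.

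Call $u$ a *peak* if $W(y)<W(u)$ for all integers $y$ with $2^{l_0}<|y-u|\le2^S$. For a fixed label, the increments of $W$ do not depend on $u$. Two peaks within distance $2^S$ are therefore within distance $2^{l_0}$, so there are at most $n^{2b_i+o(1)}$ peaks.

Fix a sequence $(n_l)$ in (P). For each $l\in(l_0,S]$ and each side of $u$, consider the observations that enter $W$ at distance between $2^{l-2}$ and $2^{l-1}$ from $u$. There are at least $\theta'V_l^2/8$ of them. Shift their noise variables equally, so that $W$ is lowered beyond them by $\omega^{1/4}(1+n_l)V_l$.

This shift $g$ turns $u$ into a peak, up to a null set, and $\|g\|^2\le C\sqrt\omega\log n$. For a standard Gaussian vector, a measurable set $E$ and $0<\tau<1$, Hölder's inequality applied to the likelihood ratio gives
$$\mathbb P(E)\le\mathbb P(E+g)^{1-\tau}e^{\|g\|^2/(2\tau)}.$$
Take $\tau=\omega^{1/4}$, and write $o_\omega(1)$ for exponents that tend to zero with $\omega$. There are $n^{o_\omega(1)}$ sequences $(n_l)$ and at most $n$ values of $u$. By concavity,
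$$\sum_u\mathbb P(\mathrm P\text{ at }u)\le n^{o_\omega(1)}\,n^\tau\Big(\sum_u\mathbb P(u\text{ is a peak})\Big)^{1-\tau}\le n^{2b_i+o_\omega(1)}.$$

Reverse the signs of the noise variables to the left of $u$. In these coordinates (P) is a decreasing event and (F) is an increasing event. Harris's inequality [21] states that such events are negatively correlated under a product measure. With (B.3), for small enough $\omega$,
$$\sum_u\mathbb P(\mathrm P\text{ and }\mathrm F\text{ at }u)\le n^{-c_i/2}.\tag{B.4}$$

*Step 6: The union bound.* Steps 1–4 produce $J$ labels and positions with disjoint windows and distinct steps $s$. Each satisfies (F), and each greedy one also satisfies (P). For fixed labels and positions, these $J$ events are independent given the covariates.

If step $s$ is random, its proposal must also fall in $(u-1,u]$, on a side of rescaled length at least $\theta2^{S_{i+1}}/4$. Given all the data and the earlier steps, this has probability at most $(4/\theta)2^{-S_{i+1}}$. Summing over $u$ and using (B.3), a random label contributes at most $Cn^{-c_i}$. By (B.4), a greedy label contributes at most $n^{-c_i/2}$.

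The event assumed at the start therefore has probability at most $(\log n)^{O(J)}n^{-J\min_ic_i/2}$. None of the $c_i$ depends on $J$, so this is $O(n^{-2})$ for a large fixed $J$. Since $\mathbb P(\mathcal E^c)\le2n^{-2}$, the lemma follows. □
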